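# An entropy bound for event-specific rate models for recurrent events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total variation penalty pools the coefficients of an event-specific Cox or Aalen model over the $B$ recurrences of each of $n$ subjects. We show how little such pooling can gain near a Poisson model with bounded, time-independent covariates. In the Cox model, the Fisher information per subject on the size of the effect is twice a Shannon mutual information, up to an additive constant. It is at most $\log B+\pi^2/6$, and it stays bounded for a binary treatment. Finite-sample lower bounds for all estimators follow, in both models. Matching upper bounds are proved in the Cox intensity model with complete follow-up and baselines bounded above and below. For a nonzero constant effect, the penalized estimator attains the exact minimax constant if $B=o(n^{1/2})$, or if $B=o(n)$ and there is one covariate. In a two-arm trial, a first change in a nonzero effect can be located up to event number $\gamma^{-1}\log n+O(\log\log n)$, where $\gamma$ is explicit. Beyond that number, even the disappearance of the effect can be undetectable.

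## 1. Introduction

Patients with epilepsy, migraine or chronic infections may each contribute dozens of events to a study. The model of Andersen & Gill (1982) gives these events one baseline and one regression coefficient, and its information grows in proportion to their number. The model of Prentice et al. (1981) gives each recurrence its own baseline and coefficient. Bouaziz & Guilloux (2013) proposed a middle course, for this model and its additive counterpart: leave the baselines free and penalize the total variation of the coefficients. They obtained consistency and a root-$n$ limit law for a fixed number $B$ of events. They left open the finite-sample behaviour and the estimation of change-points.

Total variation penalties are known to pool segments and locate changes in Gaussian signals (Harchaoui & Lévy-Leduc, 2010) and in intensities that vary with time (Alaya et al., 2015). By analogy, one might hope for a variance of order $1/(nB)$ when the effect is constant. We prove that no estimator achieves this for a nonzero effect of a time-independent covariate, even if every subject is seen to experience all $B$ events. In a Poisson model, the time of the $s$th event reveals the subject's linear predictor to within about $s^{-1/2}$. A baseline that depends on both time and event number can therefore imitate the covariate effect.

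We measure this loss exactly in the Cox intensity model with complete follow-up and baselines bounded above and below. The Poisson baseline turns out to be least favourable. For one well-spread bounded covariate, with $B\to\infty$ and $B=o(n)$, the minimax variance for a constant coefficient $\beta\neq0$ is
$$\frac{\beta^2}{n\log B}\{1+o(1)\},$$
whatever the distribution of the covariate. The estimator of Bouaziz & Guilloux attains it. For a binary covariate, the logarithm is replaced by a bounded quantity, and only the first $O(\log n)$ events are informative.

That conditioning on the event count undoes randomization is known. Zhong & Cook (2019) study the resulting bias under omitted covariates, whereas our models are correctly specified. For fixed $B$, the efficiency of the partial likelihood and the form of the least favourable submodel go back to Begun et al. (1983). A related confusion between the scale of the coefficient and the shape of the baseline occurs in mixed proportional hazards models (Hahn, 1994). The idea of linking estimation error to mutual information is taken from information theory; see Guo et al. (2005, 2008) and, for a Poisson representation of entropy, Atar & Weissman (2012). Logarithmic growth of mutual information is also classical (Clarke & Barron, 1990). We know of no earlier use of these ideas to obtain minimax bounds or detection thresholds for event-specific models.

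Section 2 sets out the models. Sections 3 and 4 give the finite-sample and asymptotic results, Section 5 treats two-arm trials, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Models and estimators

### 2.1. Models

The covariates $x_1,\ldots,x_n$ are time-independent row vectors in $\mathbb R^p$, and we condition on them. Let $N_i(t)$ count the events of subject $i$, and put $Y_i^s(t)=\mathbf 1\{N_i(t-)=s-1\}$. Subjects are independent. For $s=1,\ldots,B$, the $s$th event has intensity $Y_i^s(t)\rho(t,s,x_i)$, where
$$\rho(t,s,x)=\alpha(t,s)\exp\{x\beta(s)\}\tag{1}$$
in the multiplicative model, and
$$\rho(t,s,x)=\alpha(t,s)+x\beta(s)\tag{2}$$
in the additive model. Each subject is followed until the $B$th event.

These intensity models are contained in the rate models of Bouaziz & Guilloux, so our lower bounds apply to the latter. The lower bounds also persist under independent censoring or death, since censored data can be generated from complete data.

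Write $X$ and $T_1<\cdots<T_B$ for the covariate and event times of a subject drawn uniformly from the sample, and set $T_0=0$. Euclidean norms are denoted by $|\cdot|$, and $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Fix $K>1$, and let $\mathcal A$ be the set of measurable baselines with $K^{-1}\le\alpha\le K$. The asymptotic results use the following condition.

**Assumption 1.** The dimension $p$ is fixed, $\max_i|x_i|\le K$, and the eigenvalues of $\operatorname{var}(X)$ are at least $K^{-1}$.

### 2.2. Inference in the multiplicative model

The partial log-likelihood of stratum $s$ is
$$\ell_s(b)=\sum_{i=1}^n\int\Big\{x_ib-\log\sum_{k=1}^nY_k^s(t)e^{x_kb}\Big\}Y_i^s(t)\,dN_i(t).$$
The unconstrained estimator $\hat\beta_{\rm ES}(s)$ maximizes $\ell_s$. The estimator $\hat\beta_{\rm TV}$ of Bouaziz & Guilloux minimizes
$$-\sum_{s=1}^B\ell_s\{b(s)\}+\lambda_n\sum_{j=1}^p\sum_{s=2}^B|b^j(s)-b^j(s-1)|.\tag{3}$$
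When an optimum does not exist, the estimator may be defined arbitrarily.

Suppose that $\beta(s)=\beta$ for all $s$. By (A1) in the Appendix, the information matrix of stratum $s$, which appears in Theorem 2 of Bouaziz & Guilloux, is
$$\Sigma(s;\beta,\alpha)=E\{\operatorname{var}(X\mid T_s)\}.$$
We put $\Omega_B(\beta)=\sum_{s\le B}\Sigma(s;\beta,1)$.

### 2.3. A family of alternatives

Let $P_0$ be the law under which $N_i$ is a Poisson process with rate $r(x_i)>0$. Here $r(x)=\exp(x\beta_0)$ in (1), and $r(x)=\alpha_0+x\beta_0$ in (2), with $\alpha_0$ constant and $\beta_0\ne0$. In (1), any baseline common to all events reduces to this case by a change of time.

Put $\eta=\log r(X)$. Let $R=\max\eta-\min\eta$, and let $H\le\log n$ be the Shannon entropy of $\eta$. Under $P_0$, define
$$d_s=E\{\operatorname{var}(\eta\mid T_s)\},\qquad J_B=\sum_{s=1}^Bd_s,\qquad g_s(t)=\exp E(\eta\mid T_s=t),$$
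and let $I_B$ be the mutual information between $X$ and $(T_1,\ldots,T_B)$. In model (1), $J_B=\beta_0^\top\Omega_B(\beta_0)\beta_0$ is the information per subject on a factor multiplying $\beta_0$.

For $\varepsilon\in[0,1]^B$, let $P_\varepsilon$ be the law with
$$\rho(t,s,x)=r(x)^{1-\varepsilon_s}g_s(t)^{\varepsilon_s}\ \text{ in (1)},\qquad \rho(t,s,x)=(1-\varepsilon_s)r(x)+\varepsilon_sg_s(t)\ \text{ in (2)}.\tag{4}$$
In both cases $P_\varepsilon$ belongs to the model, with $\beta(s)=(1-\varepsilon_s)\beta_0$. A fraction $\varepsilon_s$ of the covariate effect has been moved into the baseline.

## 3. Finite-sample results

**Theorem 1.** *The following statements hold for all $n$ and $B$ and for every design. The constant $C_0$ is absolute.*

1. *In model (1) with constant coefficient, $\Sigma(s;\beta,\alpha)\succeq\Sigma(s;\beta,1)$ for every $s$ and every $\alpha\in\mathcal A$.*

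2. *In both models, $|J_B-2I_B|\le C_0Re^{3R}$ and*
$$J_B\le\min\big(\log B+\pi^2/6,\ 2H+C_0Re^{3R}\big).$$

3. *If no interval of length $B^{-1/2}$ has probability greater than $DB^{-1/2}$ under the law of $\eta$, then $J_B\ge\log B-2\log D-C_0(1+Re^{3R})$.*

By part 1, stratification leaves the least information when it is not needed. For comparison, under Assumption 1 the unstratified model has information of order $B$ per subject, because subjects remain at risk together for a time of order $B$. In a two-arm trial with a small effect, part 2 gives $J_B\le2\log2+O(|\beta_0|)$, uniformly in $B$.

The next theorem turns these inequalities into bounds for arbitrary estimators.

**Theorem 2.** *In either model, the following statements hold for all $n$, all $B\ge2$ and every design.*

1. *Let $\epsilon=\min\{1,e^{-R}(nJ_B)^{-1/2}\}$ and $\varepsilon_s=\epsilon$ for all $s$. Then $P_0$ and $P_\varepsilon$ have constant coefficients. For every $j$ and every estimator $\hat\beta^j$, one of these two laws satisfies*
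$$P\big(|\hat\beta^j-\beta^j|\ge\epsilon|\beta_0^j|/2\big)\ge1/4.$$

2. *Let $\varepsilon_s=e^{-R}n^{-1/2}\mathbf 1(s>\lceil B/2\rceil)$. For every estimator of the whole vector $\beta\in\mathbb R^{pB}$, one of $P_0$ and $P_\varepsilon$ satisfies*
$$E|\hat\beta-\beta|^2/|\beta|^2\ge e^{-2R}/(48n).$$

3. *Let $0<\delta\le1$, and let $P^{(k)}$ be the law (4) with $\varepsilon_s=\delta\mathbf 1(s>k)$. For $1\le k<l\le B$,*
$$\|P^{(k)}-P^{(l)}\|\le\tfrac12e^R\delta\{n\log(l/k)\}^{1/2}.$$

Part 2 concerns the rescaled error used in the simulations of Bouaziz & Guilloux. Once a single change is allowed, even at a known place, this error cannot fall below order $1/n$, however large $B$ is. By part 3, changes at $k$ and $l$ cannot be reliably told apart if $l-k\le e^{-2R}k/(n\delta^2)$. This limit on resolution worsens in proportion to the position of the change.

Penalizing the baselines as well would not remove the bound of part 1. The conditional law of $\eta$ given $T_s=t$ is its marginal law tilted by $\exp(s\eta-te^\eta)$, so $g_s(t)$ is nondecreasing in $s$. In model (1), the log-baseline $\epsilon\log g_s(t)$ of the alternative therefore has total variation in $s$ at most $\epsilon R$, for every $t$.

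## 4. Asymptotic results

We now take model (1) with a constant coefficient and let $B=B_n$. Fix a coordinate $j$, let $\Phi$ be the standard normal distribution function, and put
$$\sigma_n^2(\beta)=n^{-1}\{\Omega_B(\beta)^{-1}\}_{jj}.$$
By the Cauchy–Schwarz inequality, $\sigma_n^2(\beta_0)\ge(\beta_0^j)^2/(nJ_B)$, with equality when $p=1$.

**Theorem 3.** *Suppose that Assumption 1 holds, and that either $B^2/n\to0$, or $p=1$ and $B/n\to0$. Let $z>0$.*

1. *For every $\beta_0\ne0$, every $\delta>0$ and every sequence of estimators,*
$$\liminf_{n\to\infty}\ \sup_{|\beta-\beta_0|\le\delta,\ \sup|\log\alpha|\le\delta}P\{|\hat\beta^j-\beta^j|>z\sigma_n(\beta)\}\ge2\Phi(-z).$$

2. *Let $\lambda_n/(nB)^{1/2}\to\infty$. Uniformly over $K^{-1}\le|\beta|\le K$ and $\alpha\in\mathcal A$, the estimator $\hat\beta_{\rm TV}$ is constant in $s$ with probability tending to one, and*
$$\limsup_{n\to\infty}\ \sup_{\beta,\alpha}P\{|\hat\beta^j_{\rm TV}(1)-\beta^j|>z\sigma_n(\beta)\}\le2\Phi(-z).$$

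The condition on $\lambda_n$ is compatible with the condition $\lambda_n/n\to0$ that Bouaziz & Guilloux use for consistency when $B$ is fixed.

**Corollary 1.** *Let $p=1$ and let Assumption 1 hold. Suppose that every interval of length $l\ge n^{-1/2}$ contains at most $Knl$ of the $x_i$.*

1. *If $B\to\infty$ and $B/n\to0$, then $\sigma_n^2(\beta)\sim\beta^2/(n\log B)$, uniformly over $K^{-1}\le|\beta|\le K$.*

2. *For any sequence $B\ge2$, the minimax rate of convergence in probability, over constant coefficients with $K^{-1}\le|\beta|\le K$ and over $\alpha\in\mathcal A$, is $\{n\log(B\wedge n)\}^{-1/2}$.*

For suitable $K$, the design condition holds for equally spaced covariates on a fixed interval. It also holds with arbitrarily high probability for a sample from a bounded density with bounded support, because the empirical distribution function has uniform error $O_P(n^{-1/2})$.

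## 5. Two-arm trials

Let $p=1$ and $x_i\in\{0,1\}$, with fixed rates $r(0)\ne r(1)$. Then $R$ is the absolute log rate ratio. Put
$$\omega=R/(e^R-1),\qquad\gamma=\omega-1-\log\omega.$$
The constant $\gamma$ is the Chernoff information between the exponential laws with these two rates.

**Theorem 4.** *Suppose that Assumption 1 holds, and let $k=k_n\ge1$.*

1. *If $\gamma k-\log n+\frac12\log\log n\to+\infty$, then in both models $\|P_0-P_\varepsilon\|\to0$, uniformly over all $B$ and all $\varepsilon\in[0,1]^B$ that vanish for $s\le k$.*

2. *Suppose that $\gamma k-\log n+\frac32\log\log n\to-\infty$, and fix $0<\delta\le1$. Consider the laws of model (1) with $\alpha\in\mathcal A$ and $\max_s|\beta(s)|\le K$ such that, for some $1\le l\le k\wedge(B-1)$,*
$$\beta(1)=\cdots=\beta(l)=\beta_0,\qquad|\beta(l+1)-\beta_0|\ge\delta.$$
*Then $\hat l=\min\{s:|\hat\beta_{\rm ES}(s+1)-\hat\beta_{\rm ES}(1)|>\delta/2\}$ equals $l$ with probability tending to one, uniformly over these laws.*

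In part 1 one may take $\varepsilon_s=1$ for all $s>k$. A treatment that acts on every recurrence is then asymptotically indistinguishable from one whose coefficient is zero after about $\gamma^{-1}\log n$ recurrences. Longer follow-up does not help. In particular, the number of change-points cannot be estimated consistently, uniformly over the model, once $B$ passes the threshold of part 1.

## 6. Discussion

The loss described here is caused by the free baselines. It is already present in the population information matrices, so it is not due to a shortage of subjects at risk. Nor can a different penalty repair it, since the total variation estimator is asymptotically minimax under the conditions of Theorem 3. A variance of order $1/(nB)$ requires assumptions that exclude the alternatives (4).

The finite-sample lower bounds cover both models and allow independent censoring. The upper bounds are proved only for the multiplicative intensity model with complete follow-up. When $B$ is of order $n$ or larger, Corollary 1 gives the rate but not the constant. Theorem 2 places no restriction on a coordinate with $\beta_0^j=0$, and time-dependent covariates are not covered.

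## Appendix: Proofs

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and $p$. We use four standard results.

**(S1)** Suppose that square-integrable vector martingales on $[0,\infty]$ start at zero, that their jumps are bounded by constants tending to zero, and that their terminal predictable variations tend in probability to the identity. Then their terminal values converge to the standard normal law (Andersen et al., 1993, Theorem II.5.1).

**(S2)** Let $Z$ be a square-integrable function of independent variables, and let $Z^{(i)}$ be any square-integrable function of all but the $i$th. Then $\operatorname{var}(Z)\le\sum_iE(Z-Z^{(i)})^2$. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1).

**(S3)** If concave random functions equal $u^\top\Delta_n-|u|^2/2+o_P(1)$ for each $u$, with $\Delta_n=O_P(1)$, then their maximizers equal $\Delta_n+o_P(1)$ (Hjort & Pollard, 1993).

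**(S4)** Suppose that $\log dP_{n,u}/dP_{n,0}=u\Delta_n-u^2/2+o_P(1)$ under $P_{n,0}$ for each real $u$, with $\Delta_n$ asymptotically standard normal. Then any statistics $\hat u_n$ satisfy
$$\sup_{F}\liminf_n\max_{u\in F}P_{n,u}(|\hat u_n-u|>z)\ge2\Phi(-z),$$
where $F$ ranges over finite sets (van der Vaart & Wellner, 1996, Theorem 3.11.5).

### Key relations

Put $w_i^s(t)=Y_i^s(t)\rho(t,s,x_i)$ and $dM_i^s=Y_i^sdN_i-w_i^sdt$. The variables $\int w_i^sdt$ are independent and standard exponential. The function $Ew_i^s(t)$ is the density of the $s$th event time of subject $i$. Hence, for bounded $F$,
$$\sum_iE\int F(t,x_i)w_i^s(t)\,dt=nEF(T_s,X).\tag{A1}$$

Let $P'$ have intensity $\rho e^\zeta$, with $\zeta=\zeta(t,s,x)$ bounded, and put $\kappa(y)=e^y-1-y$. Dividing the likelihoods gives
$$\log\frac{dP'}{dP}=\sum_{i,s}\int\zeta\,dM_i^s-\sum_{i,s}\int\kappa(\zeta)w_i^s\,dt.\tag{A2}$$
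The Kullback–Leibler divergence is therefore
$$\mathrm{KL}(P,P')=n\sum_sE_P\,\kappa\{\zeta(T_s,s,X)\}.\tag{A3}$$

Under $P_0$, the variable $G_s=e^\eta T_s$ is independent of $X$ and has the gamma law with shape $s$. Its logarithm has density $\varphi_s(y)=\exp(sy-e^y)/\Gamma(s)$ and cumulants $\psi(s),\psi'(s),\ldots$, where $\psi$ is the digamma function. With $L_s=\log G_s-\psi(s)$, we have
$$h_s:=\eta-E(\eta\mid T_s)=L_s-E(L_s\mid T_s),\qquad|h_s|\le R.$$
Consequently, with an absolute constant $C$,
$$d_s=Eh_s^2\le\psi'(s)=\sum_{m\ge s}m^{-2}\le\frac1{s-1/2},\qquad Eh_s^4\le16\{\psi'''(s)+3\psi'(s)^2\}\le\frac C{s^2}.\tag{A4}$$
By convexity of $1/t$, it follows that
$$\sum_{k<s\le l}d_s\le\log(l/k)\qquad(1\le k<l).\tag{A5}$$

### Technical lemmas

All four lemmas concern model (1) with $\alpha\in\mathcal A$. Except in Lemma A1(i)–(ii), we suppose that Assumption 1 holds and that $|\beta(s)|\le K$. The function $\rho$ is then bounded above and below by positive constants.

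**Lemma A1.** *Let $V_s=\operatorname{var}(X\mid T_1,\ldots,T_s)$ and $V_0=\operatorname{var}(X)$.*

(i) *We have $\operatorname{var}(X\mid T_s)\succeq E(V_s\mid T_s)$.*

(ii) *If $\beta(1)=\cdots=\beta(s)=\beta$, then $V_s$ has the law that $\operatorname{var}(X\mid T_s)$ has when $\alpha=1$.*

(iii) *For $s\ge0$, $EV_{s+1}\succeq cEV_s$. In particular, the eigenvalues of $\Omega_B(\beta)$ are at least $c$.*

*Proof.* Part (i) is the conditional variance decomposition.

For (ii), put $W_s=\sum_{k\le s}\int_{T_{k-1}}^{T_k}\alpha(t,k)\,dt$. Given $X=x$, the density of $(T_1,\ldots,T_s)$ is
$$\exp(sx\beta-e^{x\beta}W_s)\prod_{k\le s}\alpha(T_k,k),$$
so $V_s=\operatorname{var}(X\mid W_s)$. Given $X$, the increments of $W$ are independent and exponential with rate $e^{X\beta}$. Thus the law of $(X,W_s)$ does not depend on $\alpha$, and $W_s=T_s$ when $\alpha=1$.

For (iii), the event $W_{s+1}-W_s\le1$ has conditional probability at least $c$ given $T_1,\ldots,T_s$. On this event, Bayes' formula multiplies each conditional probability of $X$ by at least $c$. Since a variance is a minimal mean squared deviation, $V_{s+1}\succeq cV_s$ there. The last assertion follows by taking $s=0$ and $\alpha=1$. $\square$

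Let $\bar x^s=\sum_iw_i^sx_i/\sum_iw_i^s$, with $0/0=0$. The score of $\ell_s$ at the true coefficient and its predictable variation are
$$U_s=\sum_i\int(x_i-\bar x^s)^\top dM_i^s,\qquad A_s=\sum_i\int(x_i-\bar x^s)^{\otimes2}w_i^s\,dt.$$
Let $\hat A_s$ be minus the Hessian of $\ell_s$ at the same point. For a set $S$ of strata, write $U_S$, $A_S$ and $\hat A_S$ for the sums over $s\in S$.

**Lemma A2.** *Let $v$ be a unit vector.*

(i) *There is a function $\pi_s$ with values in $[0,1]$ such that $E\pi_s(T_s)\le C(s+\log n)/n$ and*
$$Ev^\top A_sv\ge nE[\operatorname{var}(Xv\mid T_s)\{1-\pi_s(T_s)\}].$$

(ii) *The variables $Z=v^\top A_Sv$ and $v^\top\hat A_Sv$ have the same mean, and variances at most $C(|S|+\log n)(EZ+1)$.*

(iii) *The same variance bound holds for $Z=\sum_i\sum_{s\in S}\int F(t,s,x_i)^2w_i^s\,dt$, for any deterministic $F$ with $|F|\le2K$.*

*Proof.* Put $z_i=x_iv$ and $\bar z=\bar x^sv$, and drop $s$ and $t$ from the weights. Then
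$$\sum_iw_i(z_i-\bar z)^2=\sum_{i<k}w_iw_k(z_i-z_k)^2\Big/\sum_mw_m.\tag{A6}$$
Let $f_s$ be the density of $T_s$, so that $\sum_mEw_m=nf_s(t)$, and let $\bar\rho$ bound the intensities. Given that subjects $i$ and $k$ are at risk, the denominator in (A6) has mean at most $nf_s(t)+2\bar\rho$. By independence and Jensen's inequality, the mean of (A6) is at least
$$\frac{\sum_{i<k}Ew_i\,Ew_k\,(z_i-z_k)^2}{nf_s(t)+2\bar\rho}=\frac{\{nf_s(t)\}^2\operatorname{var}(Xv\mid T_s=t)}{nf_s(t)+2\bar\rho}.$$
Integration gives the inequality in (i), with $\pi_s=2\bar\rho/(nf_s+2\bar\rho)$. Moreover,
$$E\pi_s(T_s)\le2\bar\rho t_0/n+P(T_s>t_0).$$
Now $T_s\le CG$, where $G$ is gamma with shape $s$, and $Ee^{G/2}=2^s$. Taking $t_0=C(s+\log n)$ makes the last probability at most $1/n$. This proves (i).

For (ii), let $Z^{(i)}$ be $Z$ computed without subject $i$. Put $Z_i=\sum_{s\in S}\int w_i(z_i-\bar z)^2dt$, so that $Z=\sum_iZ_i$. Write $w=\sum_mw_m$. If some other subject is at risk, deleting $i$ lowers (A6) by
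$$\frac{w}{w-w_i}\,w_i(z_i-\bar z)^2\le Cw_i(z_i-\bar z)^2.$$
Otherwise the deletion changes nothing. Hence $0\le Z-Z^{(i)}\le CZ_i$, and (S2) gives $\operatorname{var}(Z)\le C\sum_iEZ_i^2$.

Also $Z_i\le CG$, where now $G$ is gamma with shape $|S|$. For $t_0=C(|S|+\log n)$, its exponential moment gives $E\{G^2\mathbf 1(G>t_0)\}\le1/n$. Therefore $EZ_i^2\le Ct_0EZ_i+C/n$, and summing over $i$ proves the bound for $Z$.

The difference $v^\top(\hat A_S-A_S)v$ is the sum over $s\in S$ of the integrals of the weighted risk-set variance of the $z_i$ against $\sum_idM_i^s$. That integrand is bounded, so the difference has mean zero and variance at most $CEZ$. This proves (ii).

In (iii), the contributions of the subjects are independent, and the same bound on their second moments applies. $\square$

**Lemma A3.** *Suppose that $\beta(s)=\beta$ on $S$. Let $\tilde\beta$ maximize $\ell_S=\sum_{s\in S}\ell_s$, and let $a$ be the smallest eigenvalue of $\bar A=EA_S$.*

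(i) *Along any sequence with $a/(|S|+\log n)\to\infty$, the matrix $\bar A^{-1/2}\hat A_S\bar A^{-1/2}$ tends in probability to the identity, and $\bar A^{1/2}(\tilde\beta-\beta)$ is asymptotically standard normal.*

(ii) *If $p=1$, $a\ge1$ and $0<\delta\le1$, then $P(|\tilde\beta-\beta|\ge\delta)\le C(|S|+\log n)/(a\delta^2)$.*

*Proof.* Replacing $\beta$ by $b$ changes each normalized risk-set weight by a factor between $e^{-2K|b-\beta|}$ and $e^{2K|b-\beta|}$. Thus
$$e^{-2K|b-\beta|}\hat A_S\preceq-\ddot\ell_S(b)\preceq e^{2K|b-\beta|}\hat A_S.\tag{A7}$$

In (i), Lemma A2(ii) and polarization show that both $A_S$ and $\hat A_S$, normalized by $\bar A$, tend to the identity. The jumps of the normalized score are at most $Ca^{-1/2}$, so $\bar A^{-1/2}U_S$ is asymptotically standard normal by (S1). By (A7), result (S3) applies to $u\mapsto\ell_S(\beta+\bar A^{-1/2}u)-\ell_S(\beta)$, which proves (i).

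In (ii), suppose that $\hat A_S\ge a/2$ and $|U_S|<e^{-2K}\delta a/2$. By (A7), $\dot\ell_S$ is then positive at $\beta-\delta$ and negative at $\beta+\delta$. Chebyshev's inequality, Lemma A2(ii) and $EU_S^2=a$ bound the probability that either condition fails. $\square$

**Lemma A4.** *Assume the growth condition of Theorem 3 and $K^{-1}\le|\beta|\le K$. For a unit vector $v$, put $\xi_s=\{X-E(X\mid T_s)\}v$ and $q_s=(E\xi_s^4)^{1/2}$, computed with constant coefficient $\beta$ and $\alpha=1$.*

(i) *Uniformly in $\beta$ and $v$,*
$$\sum_{s\le B}\{(s+\log n)/n\}^{1/2}q_s=o\{v^\top\Omega_B(\beta)v\}.$$

(ii) *If $|\beta'-\beta|=O(n^{-1/2})$, then $\sigma_n(\beta')/\sigma_n(\beta)\to1$.*

*Proof.* Since $|\xi_s|\le2K$, we have $q_s^2\le4K^2v^\top\Sigma(s;\beta,1)v$. By the Cauchy–Schwarz inequality, the sum in (i) is at most
$$2K\{B(B+\log n)/n\}^{1/2}(v^\top\Omega_Bv)^{1/2}.$$
With Lemma A1(iii), this settles the case $B^2/n\to0$. If $p=1$, then $|\xi_s|=|h_s/\beta|$, and (A4) gives $q_s\le C/s$. The sum is then at most
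$$C(B/n)^{1/2}+C(\log n/n)^{1/2}(1+\log B),$$
which tends to zero when $B/n\to0$. This proves (i).

For (ii), let $\chi_s^2$ be the chi-squared divergence of the law of $(X,T_s)$ under $\beta'$ from its law under $\beta$. With $y=e^{X(\beta'-\beta)}$, integration of the gamma densities gives
$$\chi_s^2=E\Big\{1+\frac{(y-1)^2}{2y-1}\Big\}^s-1=O(s/n),$$
uniformly for $s\le n$. Keep $\xi_s$ as the function of $(X,T_s)$ defined under $\beta$. Then
$$v^\top\Sigma(s;\beta',1)v\le E_{\beta'}\xi_s^2\le v^\top\Sigma(s;\beta,1)v+\chi_sq_s.$$
By (i), $\Omega_B(\beta')\preceq\{1+o(1)\}\Omega_B(\beta)$. Exchanging $\beta$ and $\beta'$, and enlarging $K$ if necessary, completes the proof. $\square$

### Proof of Theorem 1

*Proof of 1.* Take expectations in Lemma A1(i) and apply Lemma A1(ii).

*Proof of 2.* Work under $P_0$ and put $m_s(t)=E\exp(s\eta-te^\eta)$. The density of $(T_1,\ldots,T_s)$ is $\exp(s\eta-T_se^\eta)$ given $X$, and $m_s(T_s)$ unconditionally. Therefore
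$$I_s=sE\eta-s-E\log m_s(T_s),\qquad I_0=0.$$
For $t\ge T_{s-1}$, we have $P(T_s>t\mid T_{s-1})=m_{s-1}(t)/m_{s-1}(T_{s-1})$. The ratio $m_{s-1}(T_s)/m_{s-1}(T_{s-1})$ is thus uniform on $(0,1)$, and its logarithm has mean $-1$. Since $E(e^{-\eta}\mid T_s)=m_{s-1}(T_s)/m_s(T_s)$, we obtain
$$I_s-I_{s-1}=E\eta+E\log E(e^{-\eta}\mid T_s)=E\log E(e^{-h_s}\mid T_s).\tag{A8}$$

Write $E(e^{-h_s}\mid T_s)=1+y$. As $E(h_s\mid T_s)=0$ and $|h_s|\le R$, Taylor's formula gives
$$0\le y\le\tfrac12e^RE(h_s^2\mid T_s),\qquad\big|y-\tfrac12E(h_s^2\mid T_s)\big|\le\tfrac16e^RE(|h_s|^3\mid T_s).$$
Furthermore,
$$|\log(1+y)-y|\le y^2/2\le\tfrac18Re^{2R}E(|h_s|^3\mid T_s).$$
Hence $|I_s-I_{s-1}-d_s/2|\le e^{3R}E|h_s|^3$. By (A4), with absolute constants,
$$\sum_{s\ge1}E|h_s|^3\le\int_0^\infty\min(R^3,Ct^{-3/2})\,dt=C'R.$$
This proves $|J_B-2I_B|\le C_0Re^{3R}$.

The event times depend on $X$ only through $\eta$, so $I_B\le H$. Finally, $d_1\le\pi^2/6$ and (A5) give $J_B\le\log B+\pi^2/6$.

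*Proof of 3.* The density $\varphi_B$ is unimodal, and its maximum is at most $\{B/(2\pi)\}^{1/2}$ by Stirling's bound. Partition the line into intervals of length $B^{-1/2}$. By unimodality, the suprema of $\varphi_B$ over these intervals sum to at most $B^{1/2}+3\max\varphi_B\le3B^{1/2}$. The density $E\varphi_B(y+\eta)$ of $\log T_B$ is therefore at most $3D$.

Since $T_B$ is sufficient for $\eta$, $I_B$ is the differential entropy of $\log T_B$ minus that of $\log G_B$. The first is at least $-\log(3D)$. The second is at most that of a normal variable with variance $\psi'(B)\le2/B$. Thus
$$I_B\ge-\log(3D)-\tfrac12\log(4\pi e/B),$$
and part 2 gives the result. $\square$

### Proof of Theorem 2

Apply (A3) to $P_0$ and $P_\varepsilon$. In model (1), $\zeta(T_s,s,X)=-\varepsilon_sh_s$, so $\kappa(\zeta)\le e^R\varepsilon_s^2h_s^2/2$.

In model (2), $\kappa(\zeta)=y-\log(1+y)$, where $y=\varepsilon_s(e^{-h_s}-1)$. If $y\ge0$, this is at most $y^2/2\le e^{2R}\varepsilon_s^2h_s^2/2$. If $y<0$, then $|y|\le\varepsilon_s|h_s|$ and $1+y\ge e^{-R}$, so it is at most $y^2/\{2(1+y)\}\le e^R\varepsilon_s^2h_s^2/2$.

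In both models, Pinsker's inequality gives
$$\|P_0-P_\varepsilon\|\le\tfrac12e^R\Big(n\sum_s\varepsilon_s^2d_s\Big)^{1/2}.\tag{A9}$$
We also use the usual two-point bound. If $\|P-Q\|\le1/2$, then under one of the two laws any estimator errs by at least half the distance between the parameters, with probability at least $1/4$.

*Proof of 1.* The right side of (A9) is at most $1/2$, and the $j$th coefficients differ by $\epsilon|\beta_0^j|$.

*Proof of 2.* By (A5), the sum of the $d_s$ over $\lceil B/2\rceil<s\le B$ is at most $\log2$, so (A9) is again at most $1/2$. The squared distance between the parameters is
$$\lfloor B/2\rfloor e^{-2R}|\beta_0|^2/n\ge Be^{-2R}|\beta_0|^2/(3n).$$
Both parameters satisfy $|\beta|^2\le B|\beta_0|^2$, and the bound follows.

*Proof of 3.* The intensities of $P^{(l)}$ and $P^{(k)}$ differ only for $k<s\le l$. Under $P^{(l)}$, the first $l$ events have the same law as under $P_0$. The calculation leading to (A9) therefore applies with $\varepsilon_s=\delta\mathbf 1(k<s\le l)$, and (A5) finishes the proof. $\square$

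### Proof of Theorem 3

*Proof of 1.* Enlarge $K$ so that $K^{-1}<|\beta_0|<K$. Write $\Omega=\Omega_B(\beta_0)$ and $\sigma=\sigma_n(\beta_0)$. Let $v_n$ be the $j$th column of $\Omega^{-1}$ divided by $n\sigma$. Then $v_n^j=\sigma$ and $nv_n^\top\Omega v_n=1$, and Lemma A1(iii) gives $|v_n|\le Cn^{-1/2}$.

Put $e_s(t)=E(X\mid T_s=t)$ under $P_0$, and $\zeta(t,s,x)=\{x-e_s(t)\}v_n$. Let $P_{n,u}$ have intensity $\exp(x\beta_0+u\zeta)$. Its coefficient is $\beta_0+uv_n$ and its baseline is $\exp\{-ue_s(t)v_n\}$. For fixed $u$ and large $n$, it lies in the neighbourhood of the theorem.

Under $P_0$, the martingale $\Delta_n=\sum_{i,s}\int\zeta\,dM_i^s$ has jumps at most $Cn^{-1/2}$ and predictable variation
$$Q_n=\sum_{i,s}\int\zeta^2w_i^s\,dt.$$
By (A1), $EQ_n=1$. By Lemma A2(iii), $\operatorname{var}(Q_n)\le C(B+\log n)/n\to0$. Hence $\Delta_n$ is asymptotically standard normal by (S1). Since $\zeta$ tends uniformly to zero, (A2) gives
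$$\log dP_{n,u}/dP_0=u\Delta_n-u^2/2+o_P(1).$$
Apply (S4) to $\hat u_n=(\hat\beta^j-\beta_0^j)/\sigma$, with any $z'>z$ in place of $z$. Lemma A4(ii) gives $\sigma_n(\beta_0+uv_n)/\sigma\to1$ for each $u$. The lower limit in the theorem is thus at least $2\Phi(-z')$. Let $z'$ decrease to $z$.

*Proof of 2.* It suffices to argue along an arbitrary sequence of admissible pairs $(\beta,\alpha)$. Take $S=\{1,\ldots,B\}$ and a unit vector $v$. By Lemma A1(ii) and Jensen's inequality, $v^\top V_sv$ has mean $v^\top\Sigma(s;\beta,1)v$ and second moment at most $q_s^2$. Lemmas A2(i) and A1(i) give
$$n^{-1}Ev^\top A_sv\ge E[v^\top V_sv\{1-\pi_s(T_s)\}]\ge v^\top\Sigma(s;\beta,1)v-Cq_s\{(s+\log n)/n\}^{1/2}.$$
Summing over $s$ and using Lemma A4(i), we obtain
$$\bar A\succeq\{1-o(1)\}\,n\,\Omega_B(\beta).\tag{A10}$$
In particular $a\ge cn$, so Lemma A3(i) applies. It shows that $(\tilde\beta^j-\beta^j)/\{(\bar A^{-1})_{jj}\}^{1/2}$ is asymptotically standard normal. By (A10), $(\bar A^{-1})_{jj}\le\{1+o(1)\}\sigma_n^2(\beta)$.

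It remains to show that, with probability tending to one, $\hat\beta_{\rm TV}(s)=\tilde\beta$ for all $s$. Put $F_k=\sum_{s\le k}\dot\ell_s(\tilde\beta)$, so that $F_B=0$. For any sequence $b(s)$, concavity and summation by parts give
$$\sum_s[\ell_s\{b(s)\}-\ell_s(\tilde\beta)]\le-\sum_{k<B}F_k^\top\{b(k+1)-b(k)\}.$$
If $\max_k|F_k|<\lambda_n$, every nonconstant sequence therefore has a larger value of (3) than the constant sequence $\tilde\beta$. Among constant sequences, $\tilde\beta$ is the unique minimizer when $\hat A_S$ is positive definite.

By (A7), with probability tending to one, for all $k$,
$$F_k=\sum_{s\le k}U_s-\tilde A_k(\tilde\beta-\beta),\qquad0\preceq\tilde A_k\preceq2\hat A_S.$$
The eigenvalues of $\hat A_S$ are at most $CnB$, and $(\tilde\beta-\beta)^\top\hat A_S(\tilde\beta-\beta)=O_P(1)$ by Lemma A3(i). Hence $\max_k|\tilde A_k(\tilde\beta-\beta)|^2=O_P(nB)$.

The score $U_s$ depends only on the $(s-1)$th and $s$th event times. Given the first $s-1$ event times of all subjects, it is a Cox score with known entry times, so it has conditional mean zero. Its partial sums thus form a martingale in the event number. Doob's inequality gives
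$$E\max_k\Big|\sum_{s\le k}U_s\Big|^2\le4\operatorname{tr}\bar A\le CnB.$$
Therefore $\max_k|F_k|=O_P\{(nB)^{1/2}\}=o_P(\lambda_n)$. $\square$

### Proof of Corollary 1

For $B\le n$, Theorem 1(3) applies with $D=K^2$. Together with Theorem 1(2), it gives $J_B=\log B+O(1)$, uniformly in $\beta$. This proves part 1.

For the upper bound in part 2, apply Theorem 3(2) to the first $B'=B\wedge\lfloor n^{1/2}\rfloor$ events. For large $n$,
$$J_{B'}\ge\max(c,\log B'-C)\ge c'\log(B\wedge n).$$
For the lower bound, apply Theorem 2(1) with $\beta_0=1$. Lemma A1(iii) and Theorem 1(2) give $c\le J_B\le C\log(B\wedge n)$. In particular $\epsilon\to0$, so $P_\varepsilon$ belongs to the stated class for large $n$. $\square$

### Proof of Theorem 4

Constants may now depend on the two rates. We first show that
$$cs^{-1/2}e^{-\gamma s}\le d_s\le Cs^{-1/2}e^{-\gamma s}.\tag{A11}$$
Rescale time so that the rates are $1$ and $e^R$. The densities of $\log T_s$ in the two arms are then $\varphi_s(y)$ and $\varphi_s(y+R)$. Let $f$ and $\tilde f$ be these densities multiplied by the proportions of the arms, so that $d_s=R^2\int f\tilde f/(f+\tilde f)$. The proportions are bounded below by Assumption 1. Thus $d_s$ is within constant factors of
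$$\int\min\{\varphi_s(y),\varphi_s(y+R)\}\,dy.$$

The two densities cross once, at $e^y=s\omega$. By Stirling's formula, their common value $(s\omega)^se^{-s\omega}/\Gamma(s)$ is of exact order $s^{1/2}e^{-\gamma s}$. To the left of the crossing, the logarithmic derivative of the minimum lies between $s(1-\omega)$ and $s$. To the right, it is at most $-s(\omega e^R-1)$. Since $\omega<1<\omega e^R$, the integral is of the order of the common value divided by $s$. This proves (A11).

*Proof of 1.* By (A9) and (A11), $\|P_0-P_\varepsilon\|^2\le Cnk^{-1/2}e^{-\gamma k}$. The hypothesis implies that $k\ge c\log n$ and that this bound tends to zero.

*Proof of 2.* For $s\le l$, Lemma A1(i)–(ii) gives $E\operatorname{var}(X\mid T_s)\ge d_s/\beta_0^2$. For $s=l+1$, Lemma A1(iii) gives the lower bound $cd_l$. The hypothesis implies that $k\le C\log n$ and
$$nk^{-1/2}e^{-\gamma k}/\log n\to\infty.$$
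By Lemma A2(i) and (A11), for large $n$ and all $s\le l+1$,
$$EA_s\ge cns^{-1/2}e^{-\gamma s}-C\log n\ge c'ns^{-1/2}e^{-\gamma s}.$$
Apply Lemma A3(ii) to each of these strata. A union bound gives
$$P\Big\{\max_{s\le l+1}|\hat\beta_{\rm ES}(s)-\beta(s)|\ge\delta/4\Big\}\le\frac{Ck^{1/2}e^{\gamma k}\log n}{n\delta^2}\to0.$$
Outside this event, $\hat l=l$. $\square$

## References

Alaya, M. Z., Gaïffas, S. & Guilloux, A. (2015). Learning the intensity of time events with change-points. arXiv:1507.00513.

Andersen, P. K., Borgan, Ø., Gill, R. D. & Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

Atar, R. & Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory* **58**, 1302–1318.

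Begun, J. M., Hall, W. J., Huang, W.-M. & Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. *Ann. Statist.* **11**, 432–452.

Bouaziz, O. & Guilloux, A. (2013). A penalized algorithm for event-specific rate models for recurrent events. arXiv:1304.2985.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Clarke, B. S. & Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

Guo, D., Shamai, S. & Verdú, S. (2008). Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inform. Theory* **54**, 1837–1849.

Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Rev. Econ. Stud.* **61**, 607–629.

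Harchaoui, Z. & Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *J. Am. Statist. Assoc.* **105**, 1480–1493.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Prentice, R. L., Williams, B. J. & Peterson, A. V. (1981). On the regression analysis of multivariate failure time data. *Biometrika* **68**, 373–379.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhong, Y. & Cook, R. J. (2019). The effect of omitted covariates in marginal and partially conditional recurrent event analyses. *Lifetime Data Anal.* **25**, 280–300.
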